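# Distributed Event-Based Estimation and Control: An Exact Stability Condition and a Generic Eigenvalue Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system of order $n$ is controlled by $N\ge2$ agents, which broadcast a measurement whenever it deviates too much from its prediction. Muehlebach and Trimpe gave sufficient conditions for input-to-state stability (ISS) of this loop by treating the communication as arbitrary switching. For the same protocol, we derive a hierarchy of linear matrix inequalities that is necessary and sufficient for ISS. We then show that, if every agent has an actuator and $n\ge N-1$, ISS is equivalent, for almost all plants and gains, to finitely many eigenvalue tests. Besides the centralized design, only periodic communication patterns that withhold at most $N-2$ scalar measurements per period need to be tested. In an example, the earlier conditions fail for every observer gain, although stabilizing gains exist.

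## I. Introduction

Event-based communication saves network resources by sending data only when they are informative. The price is that the communication pattern depends on the state, which complicates the stability analysis. A common remedy is to require stability under every pattern, including those that the event triggers cannot produce.

This article considers the architecture of Muehlebach and Trimpe [1]. Several agents estimate the state of a plant, use their estimates for feedback, and share measurements, but not inputs, over a bus. The main stability result of [1] (Thm. V.1, with Lemma V.4 and Thm. V.5) states that the loop is input-to-state stable (ISS) if the centralized design is stable and certain linear matrix inequalities (LMIs) hold for all subsets of agents. These LMIs make the differences between the agents' estimates stable under arbitrary switching.

We replace this sufficient condition by exact ones. The starting point is that an agent with a large error remains silent only if the error is close to a fixed subspace. Each withheld measurement therefore imposes a linear constraint, and only few constraints can be sustained. The contributions are:

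1. For all plants and gains, ISS is equivalent to feasibility of some level of an LMI hierarchy (Thm. V.1).
2. ISS always requires stability of the centralized design and of every periodic pattern that withholds at most $N-2$ scalar measurements per period. If every agent has an actuator and $n\ge N-1$, this finite test is also sufficient outside a nowhere dense null set of plants and gains (Thm. V.3, the main result). For two agents, it involves just three matrices.
3. For a fixed plant and feedback gain satisfying observability and nondegeneracy conditions, the same three matrices decide ISS for almost every observer gain (Prop. V.5).

*Related Work:* Trimpe [2] uses an arbitrary-switching test for a related architecture, points out its conservatism, and offers periodic estimator resets as an alternative. We are not aware of an earlier necessary and sufficient condition for the loop of [1]. Distributed observer-based controllers such as [3], [4] stabilize multi-channel systems through other communication protocols.

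LMI hierarchies over finite switching paths are exact when the admissible switching is prescribed by an automaton [5], [6]. Thm. V.1 combines this idea with a homogeneous approximation at infinity, cf. [7]. Here, admissibility depends on the state and the disturbances. Periodic patterns of event-triggered controllers have been related to invariant subspaces, see [8]. The use of the Skolem–Mahler–Lech theorem in Prop. V.5 follows [9], and ergodic methods for constrained switching appear in [10]. The principal new ingredient is Lemma V.4, which restricts the patterns that a generic system can sustain.

*Outline:* Secs. II–IV introduce the architecture, the problem, and the closed-loop dynamics. Stability is analyzed in Sec. V. Consequences for synthesis and an example follow in Secs. VI and VII, and Sec. VIII concludes. The appendices prove Lemma V.4.

## II. Architecture

The architecture is that of [1]. A matrix is called stable if its spectral radius $\rho$ is less than one. We write $|\cdot|$ for the Euclidean and the induced norm, $\mathsf e_i$ for the unit vectors, and $\mathbf 1$ for the vector of ones.

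### A. Networked Control System

The plant is
$$x(k+1)=Ax(k)+\sum_{i=1}^N B_iu_i(k)+v(k),\qquad y_i(k)=C_ix(k)+w_i(k),\tag{1}$$
with $N\ge2$, $x\in\mathbb R^n$, $u_i\in\mathbb R^{q_i}$, and $y_i\in\mathbb R^{p_i}$. The values $p_i=0$ and $q_i=0$ are allowed. Let $\mathcal S:=\{i:p_i\ge1\}$, and let $\Pi$ be the power set of $\mathcal S$.

### B. Distributed Event-Based State Estimation

Given thresholds $\Delta_i=\Delta_i^{\mathsf T}>0$, the agents in
$$S(k):=\{i\in\mathcal S: |\Delta_i^{-1}(y_i(k)-C_i\hat x_i(k|k-1))|\ge1\}\tag{2}$$
broadcast their measurements. With $\bar A:=A+BF$, agent $i$ computes
$$\hat x_i(k)=\hat x_i(k|k-1)+\sum_{j\in S(k)}L_j\big(y_j(k)-C_j\hat x_i(k|k-1)\big)+d_i(k),\tag{3}$$
$$u_i(k)=F_i\hat x_i(k),\qquad \hat x_i(k+1|k)=\bar A\hat x_i(k).\tag{4}$$
The matrices $B,C,F,L$ collect the agents' blocks. The disturbances $d_i$ model mismatches between the agents.

## III. Problem Formulation

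Let $z_i(k):=x(k)-\hat x_i(k|k-1)$ and $z:=(z_1,\dots,z_N)$. As in [1], the effect of the thresholds counts as an input, so we set
$$D:=\sup_k|(v(k),w(k),d(k))|+\max_i|\Delta_i|.$$
The loop is called ISS if there are $\kappa>0$ and $a\in(0,1)$ such that
$$|(x(k),z(k))|\le\kappa a^k|(x(0),z(0))|+\kappa D\tag{5}$$
for all thresholds, disturbances, and initial conditions. Thm. V.1 shows that mere boundedness is equivalent to (5), so the particular form of this definition is immaterial.

The objective is to determine the data $\theta:=(A,B,C,F,L)$ for which the loop is ISS. The dimensions are fixed, and $\theta$ ranges over the corresponding Euclidean space.

## IV. Closed-loop Dynamics

For $S\in\Pi$, define
$$G(S):=I-\sum_{j\in S}L_jC_j,\qquad A_{\rm cl}(S):=G(S)\bar A,\qquad \Gamma(S):=\bar AG(S).$$
With $e_i:=x-\hat x_i$, equations (1), (3), and (4) give
$$\begin{aligned}
e_i(k)&=G(S(k))z_i(k)-\textstyle\sum_{j\in S(k)}L_jw_j(k)-d_i(k),\\
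z_i(k+1)&=\bar Ae_i(k)-\textstyle\sum_jB_jF_je_j(k)+v(k),\\
x(k+1)&=\bar Ax(k)-\textstyle\sum_jB_jF_je_j(k)+v(k).
\end{aligned}\tag{6}$$
Define $M(S)$ by $(M(S)z)_i:=\Gamma(S)z_i-\sum_jB_jF_jG(S)z_j$. By (2) and (6),
$$z(k+1)=M(S(k))z(k)+O(D),\qquad C_jz_j(k)=O(D)\ \text{ for }j\in\mathcal S\setminus S(k).\tag{7}$$
Dropping the terms $O(D)$ yields the *limit system*
$$z(k+1)=M(S(k))z(k),\qquad C_jz_j(k)=0\ \text{ for }j\in\mathcal S\setminus S(k),\tag{8}$$
in which any pattern $S(\cdot)$ compatible with the constraints is allowed. In (8), each inter-agent error $z_i-z_j$ is multiplied by $\Gamma(S(k))$ at time $k$. If all $z_i$ coincide, they are multiplied by $AG(S(k))$.

A *word* is a tuple $\sigma=(S_1,\dots,S_T)\in\Pi^T$ with $T\ge1$. Its *factors* are its blocks of consecutive letters. Its *deficit* is the number of scalar measurements withheld,
$$\nu(\sigma):=\sum_{t=1}^T\ \sum_{j\in\mathcal S\setminus S_t}p_j .$$
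Let $M_\sigma:=M(S_T)\cdots M(S_1)$, and define $\Gamma_\sigma$ likewise. The matrix $\Gamma_\sigma$ has the same eigenvalues as $A_{\rm cl}(S_T)\cdots A_{\rm cl}(S_1)$. Finally, let $O_\sigma$ be the matrix with $\nu(\sigma)$ rows that stacks the maps
$$z\mapsto C_j\big(M(S_{t-1})\cdots M(S_1)z\big)_j,\qquad 1\le t\le T,\quad j\in\mathcal S\setminus S_t.$$
Thus (8) can follow $\sigma$ from the state $z$ exactly when $O_\sigma z=0$. The entries of $O_\sigma$ are polynomials in $\theta$.

## V. Stability Analysis

We first show that the limit system determines ISS. We then identify the patterns that matter for generic data.

### A. An Exact Condition

**Theorem V.1.** *For every $\theta$, the following are equivalent.*

*(a) The loop is ISS.*

*(b) For some choice of thresholds, all bounded disturbances produce bounded trajectories from the zero initial state.*

*(c) $\bar A$ is stable, and every solution of (8) tends to zero.*

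*(d) $\bar A$ is stable, and there are $T\ge1$, $P=P^{\mathsf T}>0$, and $\gamma\ge0$ such that*
$$M_\sigma^{\mathsf T}PM_\sigma-P<\gamma\,O_\sigma^{\mathsf T}O_\sigma\qquad\text{for all }\sigma\in\Pi^T.\tag{9}$$

*Proof.* Clearly (a) implies (b).

(b)⇒(c): Take $w=0$ and $d_i(k)=G(S(k))z_i(k)$. Then $e_i=0$ and $z_i(k+1)=v(k)$, so $d$ is bounded whenever $v$ is. Hence $x(k+1)=\bar Ax(k)+v(k)$ is bounded for every bounded $v$, and $\bar A$ is stable.

Suppose that a solution $(z^*,S^*)$ of (8) does not tend to zero. It then never vanishes, and we set $a_k:=\sum_{t<k}1/|z^*(t)|$. We realize $z(k)=a_kz^*(k)$ as a trajectory of the loop with $v=0$.

For $j\notin S^*(k)$, take $w_j(k)=0$, so that agent $j$ is silent. For $j\in S^*(k)$, at least one of the choices $w_j(k)=\pm\Delta_j\mathsf e_1$ triggers a transmission. Finally, take
$$d_i(k)=-G(S^*(k))\frac{z_i^*(k)}{|z^*(k)|}-\sum_{j\in S^*(k)}L_jw_j(k).$$
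Then (6) gives $z(k+1)=a_{k+1}z^*(k+1)$, as required.

These disturbances are bounded, so $a_k|z^*(k)|\le b$ for some $b$. It follows that $a_{k+1}\ge(1+1/b)a_k$. Therefore $a_k\to\infty$ and $z^*(k)\to0$, a contradiction.

(c)⇒(d): There is a $T_0$ such that every solution on $[0,T_0]$ satisfies $|z(k)|\le|z(0)|/2$ for some $1\le k\le T_0$. Otherwise, compactness of the unit sphere, finiteness of $\Pi$, and closedness of the constraints would give an infinite solution with $|z(k)|\ge1/2$ for all $k$.

Every finite solution thus splits into pieces of length at most $T_0$ that halve the norm, and a remainder shorter than $T_0$. For large $T$, the matrix $M_\sigma^{\mathsf T}M_\sigma-I$ is therefore negative definite on $\ker O_\sigma$ for all $\sigma\in\Pi^T$. Finsler's lemma gives (9) with $P=I$ and sufficiently large $\gamma$.

(d)⇒(a): Let $|z|_P^2:=z^{\mathsf T}Pz$. By (9), there is an $a<1$ with $|M_\sigma z|_P\le a|z|_P+\sqrt\gamma\,|O_\sigma z|$ for all $\sigma\in\Pi^T$. For the realized word $\sigma=(S(k),\dots,S(k+T-1))$, (7) gives
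$$z(k+T)=M_\sigma z(k)+O(D),\qquad O_\sigma z(k)=O(D).$$
Hence $|z(k+T)|_P\le a|z(k)|_P+O(D)$, which proves the bound (5) for $z$. The bound for $x$ follows from (6) and stability of $\bar A$. ∎

The next lemma expresses the feedforward structure observed in [1].

**Lemma V.2.** *Let $(I-LC)A$ be stable. A solution of (8) tends to zero if all its inter-agent errors do.*

*Proof.* With $S=S(k)$ and all states on the right taken at time $k$, (8) gives
$$z_i(k+1)=A(I-LC)z_i+\sum_{j\in\mathcal S\setminus S}AL_jC_j(z_i-z_j)+\sum_jB_jF_jG(S)(z_i-z_j).$$
This is a stable system with an input that tends to zero. ∎

The LMIs of [1] make the inter-agent errors decay under all patterns. The closed-loop result of [1] is therefore a special case of Thm. V.1.

### B. A Generic Eigenvalue Test

Consider the following condition.

> **(E)** The matrices $A+BF$ and $(I-LC)A$ are stable, and so is $A_{\rm cl}(S_T)\cdots A_{\rm cl}(S_1)$ for every word of deficit at most $N-2$.

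This is a finite test. It includes stability of $\Gamma(\mathcal S)$, so that $|\Gamma(\mathcal S)^k|\le\kappa_0r^k$ with $\kappa_0\ge1$ and $0<r<1$. Let $\kappa_1\ge1$ bound all $|\Gamma(S)|$. A word $\sigma\in\Pi^T$ of deficit at most $N-2$ has at most $N-2$ letters other than $\mathcal S$. Hence
$$|\Gamma_\sigma|\le\kappa_0^{N-1}(\kappa_1/r)^{N-2}\,r^T,\tag{10}$$
and long words pass automatically.

If $p_i\ge N-1$ for all $i\in\mathcal S$, and in particular if $N=2$, condition (E) reduces to stability of
$$A+BF,\qquad (I-LC)A,\qquad (I-LC)(A+BF).\tag{11}$$

**Theorem V.3.** *(i) For every $\theta$, ISS implies (E).*

*(ii) Let $n\ge N-1$ and $q_i\ge1$ for all $i$. For every $\theta_0$ satisfying (E), there are a neighborhood $U$ of $\theta_0$ and a nonzero polynomial $\pi$ such that the loop is ISS for all $\theta\in U$ with $\pi(\theta)\ne0$. Consequently, ISS and (E) are equivalent outside a nowhere dense set of Lebesgue measure zero.*

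The proof needs some terminology. Call a word *structural* if $\ker O_\sigma\ne\{0\}$ for all $\theta$. Let $\Omega\subseteq\Pi^{\mathbb Z}$ consist of the sequences whose finite factors are all structural. This set is compact and shift-invariant, and it contains the constant sequence $\mathcal S$. A sequence is *recurrent* if each of its finite factors reappears arbitrarily far to the left and to the right.

**Lemma V.4.** *Let $n\ge N-1$ and $q_i\ge1$ for all $i$. Every recurrent $\omega\in\Omega$ is periodic, and its shortest period has deficit at most $N-2$.*

*Proof.* See Apps. A and B. ∎

We also use the semi-uniform subadditive ergodic theorem [11], [12]. Let $\mathcal T$ be a continuous self-map of a compact metric space. Let $\varphi_T$ be continuous real functions with $\varphi_{T+T'}\le\varphi_T+\varphi_{T'}\circ\mathcal T^T$. If $\lim_T\varphi_T/T\le b$ almost everywhere for every ergodic invariant probability measure, then $\limsup_T\max\varphi_T/T\le b$.

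*Proof of Thm. V.3.* (i) By Thm. V.1, $\bar A$ is stable and all solutions of (8) tend to zero. Solutions with $S(k)=\mathcal S$ and identical $z_i$ show that $(I-LC)A$ is stable.

Let $\nu(\sigma)\le N-2$, and let $\Gamma_\sigma\phi=\lambda\phi$ with $0\ne\phi\in\mathbb C^n$. The space
$$W:=\{z:\ z_i=\eta+\alpha_i\phi,\ \ \eta\in\mathbb C^n,\ \alpha\in\mathbb C^N,\ \alpha_N=0\}$$
has dimension $n+N-1$. The matrix $M_\sigma-\lambda I$ maps $W$ into the $n$-dimensional space $\{z_1=\dots=z_N\}$. Its kernel in $W$ thus has dimension at least $N-1$.

Since $O_\sigma$ has at most $N-2$ rows, some $z\ne0$ satisfies $M_\sigma z=\lambda z$ and $O_\sigma z=0$. The real and imaginary parts of $z$ generate solutions of (8) with the pattern $\sigma\sigma\cdots$. Both tend to zero, so $|\lambda|<1$.

(ii) At $\theta_0$, condition (E) and (10) give an $r_0\in(1/2,1)$ such that $\rho(\Gamma_\sigma)\le r_0^T$ for all $T$ and all $\sigma\in\Pi^T$ of deficit at most $N-2$. On $\Omega$, the functions
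$$\varphi_T(\omega):=\log\max\{|\Gamma_{(\omega(0),\dots,\omega(T-1))}|,\,2^{-T}\}$$
are continuous and subadditive for the shift.

By Poincaré's recurrence theorem, almost every $\omega$ is recurrent under any invariant probability measure. Lemma V.4 then gives $\lim\varphi_T/T\le\log r_0<0$ almost everywhere. By the ergodic theorem above, there is a $T$ such that $|\Gamma_\sigma|<1/2$ for every $\sigma\in\Pi^T$ occurring in a member of $\Omega$. These finitely many inequalities persist on a neighborhood $U$ of $\theta_0$, as does stability of $\bar A$ and $(I-LC)A$.

By compactness, there is a $T'$ with the following property: if all factors of a word of length $T+2T'$ are structural, its central factor of length $T$ occurs in a member of $\Omega$. Let $\pi$ be the product of $\det(O_\sigma^{\mathsf T}O_\sigma)$ over the non-structural words of length at most $T+2T'$. Each of these determinants is a nonzero polynomial in $\theta$.

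Take $\theta\in U$ with $\pi(\theta)\ne0$, and a solution of (8) that never reaches zero. Every factor $\sigma$ of its pattern has $\ker O_\sigma\ne\{0\}$ at $\theta$. All factors of length at most $T+2T'$ are therefore structural. After time $T'$, the inter-agent errors are thus at least halved every $T$ steps. Lemma V.2 and Thm. V.1 yield ISS.

The set where (E) holds and ISS fails is thus locally contained in the zero set of a nonzero polynomial. It is nowhere dense and, by a countable covering, null. ∎

### C. A Fixed Plant

A structured plant might lie in the exceptional set of Thm. V.3. The next result varies only $L$. Its hypotheses concern $M(\emptyset)$, which does not depend on $L$ and whose eigenvalues are those of $A$ and $\bar A$.

**Proposition V.5.** *Fix $(A,B,C,F)$. Suppose that $M(\emptyset)$ is invertible, that no quotient of two distinct eigenvalues of $M(\emptyset)$ is a root of unity, and that $z(k+1)=M(\emptyset)z(k)$ is observable from $C_jz_j$ for each $j\in\mathcal S$. Then, for almost every $L$, the loop is ISS if and only if the matrices (11) are stable.*

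*Proof.* Necessity follows from Thm. V.3(i). For sufficiency, consider an infinite pattern in which some $j\in\mathcal S$ is silent infinitely often. At $L=0$, all $M(S)$ equal $M(\emptyset)$. Under the eigenvalue hypotheses, the Skolem–Mahler–Lech theorem [13] states that a sequence $b^{\mathsf T}M(\emptyset)^kz$ with infinitely many zeros vanishes identically. By observability, only $z=0$ can follow the pattern. Since the kernels are nested, some prefix $\sigma$ has $\ker O_\sigma=\{0\}$ at $L=0$.

Outside a countable union of zero sets of nonzero polynomials in $L$, every word with trivial kernel at $L=0$ still has trivial kernel. For such $L$, each nonzero solution of (8) has $S(k)=\mathcal S$ eventually. Stability of (11), Lemma V.2, and Thm. V.1 complete the proof. ∎

## VI. Synthesis

The synthesis in [1] imposes LMIs for all subsets of agents. Under the hypotheses of Prop. V.5, it suffices to keep the one for full communication, together with stability of the centralized design. Almost every feasible $L$ then yields ISS, and (9) certifies any particular gain that does.

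Thm. V.3(i) also exposes a limit of the architecture. ISS forces the centralized controller
$$\hat x(k)=A_{\rm cl}(\mathcal S)\hat x(k-1)+Ly(k),\qquad u=F\hat x,$$
to be both stable and stabilizing. Some stabilizable and detectable plants admit no such controller [14]. This obstruction disappears if, as in predictive coding, the agents broadcast prediction errors instead of measurements. The trigger and the message size stay the same.

**Proposition VI.1.** *Replace the sum in (3) by $\sum_{j\in S(k)}L_j(y_j(k)-C_j\hat x_j(k|k-1))$. The resulting loop is ISS whenever $A+BF$ and $(I-LC)A$ are stable.*

*Proof.* All agents now add the same correction, so $(z_i-z_j)(k+1)=\bar A(z_i-z_j)(k)+O(D)$. By (2), the withheld prediction errors are $O(D)$. Hence
$$e_i=(I-LC)z_i+\sum_jL_jC_j(z_i-z_j)+O(D).$$
Moreover, $z_i(k+1)=Ae_i(k)+\sum_jB_jF_j(e_i-e_j)(k)+v(k)$. The inter-agent errors, the errors $z_i$, and $x$ thus form a cascade with the stable matrices $\bar A$, $A(I-LC)$, and $\bar A$. ∎

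## VII. Example

*1) Comparison with arbitrary switching:* Let $n=N=2$, $q_1=q_2=p_1=1$, $p_2=0$, and
$$A=\begin{pmatrix}15&10\\10&0\end{pmatrix},\quad \bar A=0.9\begin{pmatrix}2&-1\\1&0\end{pmatrix},\quad B=I,\quad C=\mathsf e_1^{\mathsf T},\quad F=\bar A-A.$$
Write $L=(l_1,l_2)^{\mathsf T}$. If $(I-LC)A$ is stable, its determinant and trace give $|1-l_1|<0.01$ and $|l_2|<0.215$. Nine silent steps followed by a transmission then satisfy
$$|\operatorname{tr}((I-LC)\bar A^{10})|=0.9^{10}\,|11(1-l_1)+10l_2-9|>2.$$
This product is unstable. Thus no $L$ satisfies the conditions of [1], and no other arbitrary-switching certificate can succeed.

On the other hand, $M(\emptyset)$ has the eigenvalues $20$, $-5$, and $0.9$. With $\zeta=z_2-z_1$, it acts as
$$z_1\mapsto Az_1+9.1\,\mathsf e_2\mathsf e_1^{\mathsf T}\zeta,\qquad\zeta\mapsto\bar A\zeta.$$
If $\mathsf e_1^{\mathsf T}z_1$ vanishes identically, so do, in turn, $\mathsf e_2^{\mathsf T}z_1$, $\mathsf e_1^{\mathsf T}\zeta$, and $\mathsf e_2^{\mathsf T}\zeta$. Hence Prop. V.5 applies. For $L=\mathsf e_1$, the last two matrices in (11) are nilpotent. Almost every gain near $\mathsf e_1$ therefore yields ISS.

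*2) Role of the hypotheses:* Keep $A$, $\bar A$, $LC=\mathsf e_1\mathsf e_1^{\mathsf T}$, and $\mathcal S=\{1\}$, but redistribute the actuators. Suppose that $\sum_j\alpha_jB_jF_j=0$ for some $\alpha\ne0$ with $\alpha_1=0$. Then $z_j=\alpha_j\zeta$, with $\zeta(k+1)=\Gamma(S(k))\zeta(k)$, solves (8) for every pattern, and ISS fails. This happens in the following cases, although (E) holds:

- $N=2$, $q_1=2$, $q_2=1$, and $F_2=0$. Thus the exceptional set in Thm. V.3 can be nonempty.
- $N=2$, $q_1=2$, and $q_2=0$.
- $N=6$, all $q_i\ge1$, and $p_1=5$, with $C$ and $L$ padded by zeros. Here $\alpha$ exists because five $2\times2$ matrices are linearly dependent.

The last two failures persist under small perturbations of $\theta$. Hence neither dimension hypothesis of Thm. V.3(ii) can simply be omitted.

## VIII. Conclusion

ISS of the event-based loop of [1] was characterized exactly. When every agent has an actuator and $n\ge N-1$, the characterization reduces, for almost all data, to finitely many eigenvalue tests. We have not bounded the horizon in (9) or the gain in (5), and the number of tests in (E) may grow quickly with $N$. Whether the bound $n\ge N-1$ can be weakened remains open.

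## Appendix A: A Nonvanishing Determinant

This appendix attaches determinants to a recurrent pattern and shows that they are nonzero. App. B shows that a counterexample to Lemma V.4 would make one of them vanish.

Fix a recurrent $\omega\in\Pi^{\mathbb Z}$. Let $c_\ell=(c_{\ell1},\dots,c_{\ell n})$ denote the rows of $C$. Set $\chi_\ell(k)=1$ if the agent owning row $\ell$ belongs to $\omega(k)$, and $\chi_\ell(k)=0$ otherwise. A *silence* is a pair $(k,\ell)$ with $\chi_\ell(k)=0$. Two times $k,k'$ are *equivalent* if $\omega(\cdot+k)=\omega(\cdot+k')$. Two silences are equivalent if their rows agree and their times are equivalent.

Put $\mu_1:=0$. Regard $\mu_2,\dots,\mu_n$, the entries of a row $g=(g_1,\dots,g_n)$, and the $c_{\ell i}$ as indeterminates. Let $\mathcal R$ be the integral domain of complex formal power series in them, and $\mathfrak m$ its maximal ideal. Limits in $\mathcal R$ are $\mathfrak m$-adic. With
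$$f(k):=\mathsf e_1^{\mathsf T}+g+\sum_\ell\chi_\ell(k)c_\ell,$$
consider, for $k\in\mathbb Z$,
$$s(k)=f(k)\phi(k),\qquad \phi_i(k):=\sum_{t\ge1}\mu_i^{t-1}s(k-t),\qquad s(0)=1.\tag{12}$$

Here $\phi_1(k)=s(k-1)$, so the equation reads $s(k)-s(k-1)=(f(k)-\mathsf e_1^{\mathsf T})\phi(k)$. The entries of $f(k)-\mathsf e_1^{\mathsf T}$ lie in $\mathfrak m$. Induction on the degree shows that (12) has a unique solution, that $s(k)\in1+\mathfrak m$, and that each coefficient of $s(k)$ depends on only finitely many letters of $\omega$. By uniqueness, the solution for $\omega(\cdot+t)$ is $s(\cdot+t)/s(t)$.

For $1\le m\le n$, let $s^{(m)}$ and $\phi^{(m)}$ result from setting $g=0$ and $c_{\ell i}=0$ for all $i>m$. The sequence $s^{(m)}$ involves only the $\mu_i$ and $c_{\ell i}$ with $i\le m$.

**Lemma A.1.** *Let $K$ consist of at most $m+1$ pairwise inequivalent times, and let $b_k\in\mathcal R$. If*
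$$\sum_{k\in K}b_k\,s^{(m)}(k-t)=0\qquad\text{for all }t\ge1,\tag{13}$$
*then all $b_k$ are zero.*

*Proof. Case 1: $\omega$ is not periodic.* A nontrivial relation makes all maximal minors of $(s^{(m)}(k-t))_{k\in K,\,t\ge1}$ vanish. The same then holds for the specialization $s^{(1)}$. So $s^{(1)}$ also satisfies a nontrivial relation (13), and we discard its zero coefficients.

By (12), the quotient $s^{(1)}(k)/s^{(1)}(k-1)$ equals $1+\sum_\ell\chi_\ell(k)c_{\ell1}$. It determines, and is determined by, the letter $\omega(k)$. Let $k_-$ and $k_+$ be the smallest and largest remaining times; they differ because $s^{(1)}$ is never zero. Dividing the relation by $s^{(1)}(k_+-t-1)$ shows that $\omega(k_+-t)$ is a fixed function of the preceding $k_+-k_-$ letters, for all $t\ge1$.

By recurrence, this rule holds on all of $\mathbb Z$. The windows of $\omega$ then form a two-sided orbit of a map on a finite set. Such an orbit is periodic, a contradiction.

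*Case 2: $\omega$ has shortest period $\tau$.* Write $s=s^{(m)}$. Since $s(k+\tau)=s(\tau)s(k)$, there are expansions
$$s(k)=\lambda^k\sum_{\xi^\tau=1}\hat s(\xi)\xi^k,\qquad\chi_\ell(k)=\sum_{\xi^\tau=1}\hat\chi_\ell(\xi)\xi^k,$$
where $\lambda\in1+\mathfrak m$ satisfies $\lambda^\tau=s(\tau)$. Equation (12) becomes
$$\Big(1-\frac1{\lambda\xi}\Big)\hat s(\xi)=\sum_{\ell,\xi'}\hat\chi_\ell(\xi/\xi')\sum_{i\le m}\frac{c_{\ell i}}{\lambda\xi'-\mu_i}\,\hat s(\xi').\tag{14}$$

Let $\operatorname{lev}(\xi)$ be the least number of factors from $\bigcup_\ell\operatorname{supp}\hat\chi_\ell$ whose product is $\xi$, or $\infty$ if there is no such product. In particular, $\operatorname{lev}(1)=0$. We claim that
$$\hat s(\xi)\ne0\qquad\text{whenever }\operatorname{lev}(\xi)\le H:=\max\{1,m-1\}.\tag{15}$$

Let $\mathfrak c$ be the ideal generated by the $c_{\ell i}$. Modulo $\mathfrak c$, both $\lambda$ and $\hat s(1)$ equal $1$. For $\xi\ne1$, the first factor in (14) is a unit. Induction on $h$ therefore gives $\hat s(\xi)\in\mathfrak c^h$ whenever $\operatorname{lev}(\xi)\ge h$.

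For $\operatorname{lev}(\xi)=h$, the same induction gives $\hat s(\xi)\equiv Q_\xi(Y)$ modulo $\mathfrak c^{h+1}$. Here $Q_1:=1$,
$$(1-\xi^{-1})\,Q_\xi:=\sum_\ell\ \sum_{\operatorname{lev}(\xi')=h-1}\hat\chi_\ell(\xi/\xi')\,Y_{\ell\xi'}\,Q_{\xi'}\qquad(h\ge1),\tag{16}$$
and the array $Y$ is given by
$$Y_{\ell\xi'}=\sum_{i\le m}\frac{c_{\ell i}}{\xi'-\mu_i}.\tag{17}$$

First regard the $Y_{\ell\xi'}$ as independent variables. Then $Q_\xi$ is homogeneous of degree $h$ and involves only variables with $\operatorname{lev}(\xi')<h$. It is nonzero by induction. Indeed, the variables displayed in (16) occur in none of the $Q_{\xi'}$ there, and at least one has a nonzero coefficient.

We now show that $Q_\xi$ remains nonzero after the substitution (17). If $h=1$, the coefficient of $c_{\ell1}$ is $\hat\chi_\ell(\xi)/(1-\xi^{-1})$, which is nonzero for some $\ell$.

If $2\le h\le m-1$, write $Y=\sum_{i,\ell,t}c_{\ell i}\mu_i^{t-1}E_{\ell t}$, where $t\ge1$ and the array $E_{\ell t}$ has entries $\xi'^{-t}$ in row $\ell$ and zeros elsewhere. These arrays span the space of all arrays. Let $\tilde Q\ne0$ be the symmetric multilinear form of $Q_\xi$. The coefficient of $\prod_{i=2}^{h+1}c_{\ell_ii}\mu_i^{t_i-1}$ in $Q_\xi(Y)$ is
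$$h!\,\tilde Q(E_{\ell_2t_2},\dots,E_{\ell_{h+1}t_{h+1}}).$$
These coefficients cannot all vanish, which proves (15).

The times in $K$ are distinct modulo $\tau$. Define $\beta$ on $\mathbb Z/\tau\mathbb Z$ by $\beta(k):=b_k\lambda^k$ for $k\in K$, and by zero elsewhere. Fourier inversion of (13) in $t$, together with (15), gives $\sum_k\beta(k)\xi^k=0$ whenever $\operatorname{lev}(\xi)\le H$. Hence $\beta$ annihilates every product of at most $H$ of the functions $\chi_\ell(\cdot+t)$, including the empty product. These functions separate the points of $\mathbb Z/\tau\mathbb Z$, because $\tau$ is the shortest period.

A nonzero function with this property has at least $2^{H+1}$ support points, by the usual distance argument for Reed–Muller codes. For $H=0$, its values sum to zero, so it has at least two. For $H\ge1$, choose a shifted indicator $\chi$ that separates two support points. Apply the statement for $H-1$ to $\chi\beta$ and $(1-\chi)\beta$, whose supports are nonempty and disjoint.

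Since $2^{H+1}>m+1$, it follows that $\beta=0$. ∎

**Lemma A.2.** *Let $1\le m\le n$, and let $(k_r,\ell_r)$, $r=1,\dots,m$, be pairwise inequivalent silences. Then*
$$\det\big(c_{\ell_ri}\,\phi_i^{(m)}(k_r)\big)_{r,i=1}^m\ne0.$$

*Proof.* For $m=1$, the determinant is $c_{\ell_11}s^{(1)}(k_1-1)\ne0$. For the step from $m$ to $m+1$, expand along the last column. The part of degree one in the variables $c_{\ell,m+1}$ is
$$\sum_{r=1}^{m+1}b_r\,c_{\ell_r,m+1}\sum_{t\ge1}\mu_{m+1}^{t-1}\,s^{(m)}(k_r-t),$$
where the cofactors $b_r$ are computed from $\phi^{(m)}$. They do not involve $\mu_{m+1}$, and they are nonzero by the induction hypothesis.

The coefficient of $c_{\ell_1,m+1}\mu_{m+1}^{t-1}$ is $\sum_{r:\,\ell_r=\ell_1}b_rs^{(m)}(k_r-t)$. The times in this sum are pairwise inequivalent, so it is nonzero for some $t$ by Lemma A.1. ∎

## Appendix B: Proof of Lemma V.4

Let $R:=N-1\le n$, and suppose that a recurrent $\omega\in\Omega$ violates the lemma. Then $\omega$ has $R$ pairwise inequivalent silences. If $\omega$ is periodic, they can be taken from a shortest period. Otherwise, $\omega$ has infinitely many silences by recurrence, and distinct times are inequivalent. After a shift, we may assume that $(0,\ell_0)$ is a silence for some $\ell_0$.

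*Step 1: A special family of data.* For real values of $\mu,g,c,\varepsilon$ with $\varepsilon(1+g_1)\ne0$, let
$$A=\operatorname{diag}(\mu_1,\dots,\mu_n),\qquad B_jF_j=\beta_j(\mathsf e_1^{\mathsf T}+g),$$
where $\beta_j=-\mathsf e_j/\varepsilon$ for $j\le R$ and $\beta_N=\mathbf 1-\sum_{j\le R}\beta_j$. This is possible because $q_j\ge1$ and $R\le n$. Let every column of $L$ equal $-\mathsf e_1/(1+g_1)$. Since $A\mathsf e_1=0$,
$$AG(\omega(k))=A,\qquad(\mathsf e_1^{\mathsf T}+g)G(\omega(k))=f(k),\qquad\Gamma_k:=\Gamma(\omega(k))=A+\mathbf 1f(k).$$

In the coordinates $\zeta^j:=z_j-z_N$ for $j\le R$ and $\eta:=\varepsilon z_N$, the dynamics (8) read
$$\zeta^j(k+1)=\Gamma_k\zeta^j(k),\qquad\eta(k+1)=A\eta(k)+\sum_{j\le R}\mathsf e_jf(k)\zeta^j(k).\tag{18}$$
A silence $(k,\ell)$ of agent $j$ imposes $c_\ell(\eta(k)+\varepsilon\zeta^j(k))=0$, where $\zeta^N:=0$.

The constraints for $0\le k\le T$ form a matrix acting on the $Nn$ initial coordinates, with entries polynomial in $(\mu,g,c,\varepsilon)$. Since $\omega\in\Omega$, its minors of size $Nn$ vanish whenever $\varepsilon(1+g_1)\ne0$. They therefore vanish identically, and we may set $\varepsilon=0$.

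Over the field $\mathbb C(\mu,g,c)$, the resulting kernels are nonzero and decrease with $T$. They thus share a nonzero vector. Clearing denominators gives a nonzero solution of (18), polynomial in $(\mu,g,c)$, with
$$c_\ell\,\eta(k)=0\qquad\text{for all silences }(k,\ell)\text{ with }k\ge0.\tag{19}$$

Some $\zeta^j(0)$ is nonzero. Otherwise, $\sum_ic_{\ell_0i}\mu_i^k\eta_i(0)=0$ would hold for $k=0$ and for infinitely many $k>0$. For any $n-1$ distinct positive exponents $k$, the determinant of $(\mu_i^k)_{k,\,i\ge2}$ is a nonzero polynomial. This would give $\eta_i(0)=0$ for $i\ge2$, and $k=0$ would then give $\eta_1(0)=0$.

*Step 2: The dominant component.* By (12), $\phi(k+1)=\Gamma_k\phi(k)$, and $\phi_1(k)$ is a unit. Write any solution of $\zeta(k+1)=\Gamma_k\zeta(k)$ in $\mathcal R^n$ as $\zeta(k)=a(k)\phi(k)+\varrho(k)$ with $\varrho_1(k)=0$. Then
$$\Gamma_k\varrho(k)=(a(k+1)-a(k))\,\phi(k+1)+\varrho(k+1).$$
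Since $\Gamma_k\equiv\mathbf 1\mathsf e_1^{\mathsf T}$ modulo $\mathfrak m$, induction shows that $\varrho(k)$ has entries in $\mathfrak m^k$ and that $a(k+1)-a(k)\in\mathfrak m^{k+1}$. Thus $a(k)$ converges to $\psi\zeta(0)$ for a fixed row $\psi$ over $\mathcal R$, and
$$\zeta(k)\equiv(\psi\zeta(0))\,\phi(k)\pmod{\mathfrak m^k},\qquad\psi\phi(0)=1.\tag{20}$$

*Step 3: $\psi$ annihilates no nonzero polynomial vector.* Suppose that it annihilates one. Let $\psi^0$ be $\psi$ at $c=0$, which is nonzero by (20). In the annihilated vector, take the coefficient of a $c$-monomial of least degree. This gives a nonzero $\zeta'\in\mathbb C[\mu,g]^n$ with $\psi^0\zeta'=0$.

At $c=0$, all $\Gamma_k$ equal $\bar A=A+\mathbf 1(\mathsf e_1^{\mathsf T}+g)$. By (20), $\psi^0\zeta'=0$ holds exactly when $\bar A^k\zeta'\to0$. The polynomial vectors with this property therefore span a nonzero $\bar A$-invariant subspace of $\mathbb C(\mu,g)^n$. This subspace is proper, because $\psi^0$ annihilates it.

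However,
$$\det(XI-\bar A)=\prod_i(X-\mu_i)-\sum_i(\mathsf e_1^{\mathsf T}+g)_i\prod_{l\ne i}(X-\mu_l).$$
The products in the sum form a basis of the polynomials of degree less than $n$ over $\mathbb C(\mu)$. The $n$ lower coefficients thus arise from $g$ by an invertible affine change of variables. The characteristic polynomial is therefore the generic monic polynomial, which is irreducible. This excludes a proper nonzero invariant subspace, a contradiction.

*Step 4: Conclusion.* By Steps 1 and 3, the series $\alpha_j:=\psi\zeta^j(0)$ are not all zero. By (18), the sequences $\eta_i-\zeta^i_i$ for $i\le R$, and $\eta_i$ for $i>R$, are multiplied by $\mu_i$ at each step. They therefore lie in $\mathfrak m^k$ at time $k$. With (19) and (20), this gives
$$\sum_{i\le R}\alpha_i\,c_{\ell i}\,\phi_i(k)\in\mathfrak m^k\qquad\text{for all silences }(k,\ell)\text{ with }k\ge0.\tag{21}$$

Fix any silence $(k,\ell)$. By recurrence, $\omega(\cdot+t)\to\omega$ along some sequence $t\to+\infty$. Along this sequence, $(k+t,\ell)$ is eventually a silence. Moreover, $\phi(k+t)/s(t)\to\phi(k)$, because each coefficient depends on only finitely many letters. Applying (21) at time $k+t$, dividing by the unit $s(t)$, and passing to the limit yields
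$$\sum_{i\le R}\alpha_i\,c_{\ell i}\,\phi_i(k)=0.$$

Hence $\det(c_{\ell_ri}\phi_i(k_r))_{r,i=1}^R=0$ for the $R$ inequivalent silences. Setting $g=0$ and $c_{\ell i}=0$ for $i>R$ contradicts Lemma A.2. ∎
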